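\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs A}\newcommand{\bB}{\bs B}\newcommand{\bC}{\bs C}
\newcommand{\bD}{\bs D}\newcommand{\bG}{\bs G}\newcommand{\bI}{\bs I}
\newcommand{\bJ}{\bs J}\newcommand{\bK}{\bs K}\newcommand{\bM}{\bs M}
\newcommand{\bN}{\bs N}\newcommand{\bP}{\bs P}\newcommand{\bS}{\bs S}
\newcommand{\bU}{\bs U}\newcommand{\bV}{\bs V}\newcommand{\bW}{\bs W}
\newcommand{\bX}{\bs X}\newcommand{\be}{\bs e}\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}\newcommand{\bx}{\bs x}\newcommand{\bz}{\bs z}
\newcommand{\bPhi}{\bs\Phi}\newcommand{\bPi}{\bs\Pi}
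\newcommand{\bGamma}{\bs\Gamma}\newcommand{\bOmega}{\bs\Omega}
\newcommand{\btheta}{\bs\theta}\newcommand{\bTheta}{\bs\Theta}
\newcommand{\hbtheta}{\widehat{\btheta}}
\newcommand{\zero}{\mathbf 0}\newcommand{\one}{\mathbf 1}
\newcommand{\calL}{\mathcal L}\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}\newcommand{\T}{\top}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tvec}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Quasi-Likelihood Consistency for the\\
Sparsity-Induced Global Matrix Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparsity-induced global matrix autoregressive (SIGMAR) model of Wu, Yang,
Xu and Feng adds a contemporaneous network effect to a matrix autoregression.
Their main theorem asserts that the true parameter uniquely maximizes the
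expected log-quasi-likelihood and that the quasi-maximum likelihood estimator
is consistent. We give a short proof based on one deterministic inequality,
which bounds the estimation error by the distance of a single sample moment
matrix from the identity. The proof uses no uniform law of large numbers, no
equicontinuity and no general theorem on extremum estimators, and it gives
almost sure convergence from two moments. It also shows that the original
statement needs a correction. The statement is true for every nonsymmetric
network matrix, but for a symmetric one it can fail on an explicit null set of
coefficients. We prove it in every case in which it is true, and we give a
counterexample to the unqualified version.
\end{abstract}

\section{Introduction}

Economic indicators recorded for several countries form a matrix at each date,
and such data are dependent both over time and across countries. The matrix
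autoregression (MAR) of \citet{chen2021} describes the lagged dependence by a
Kronecker product. Spatial autoregressions and their dynamic panel versions
\citep{lee2004,yu2008} describe the contemporaneous dependence by a known
weight matrix. The SIGMAR model of \citet{wu2025} combines the two and allows a
sparse departure from the Kronecker form.

The main theorem of \citet[Theorem~1]{wu2025} concerns identification and
consistency of the quasi-maximum likelihood estimator (QMLE). Its proof, in
Section~S6.1 of their supplement, is the only one we know. It expands the
residual sum of squares and takes six ergodic limits to argue uniform
convergence. It differentiates the log-determinant to obtain equicontinuity. It
treats identification through a Hellinger bound for an auxiliary static model,
a comparison of precision matrices, and a case distinction on the rank of a
moment matrix. Finally, it appeals to the consistency theorem of
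\citet[Theorem~4.1.1]{amemiya1985}.

Two other lines of work are close to ours. In covariance structure analysis, it
is a classical idea to derive consistency from the explicit form of the
Gaussian criterion and the convergence of the sample covariance matrix
\citep{gill1976,kano1986}. The discrepancy that arises there and below is
Stein's loss \citep{james1961}. Recently, \citet{hecq2026} bounded differences
of a Gaussian criterion by extreme eigenvalues, for the MAR model without a
network term. In spatial econometrics, identification from second moments is
commonly deduced from linear independence of matrices built from the weight
matrix $\bW$. \citet{leeyu2016} use $\bI$, $\bW+\bW^\T$ and $\bW^\T\bW$ for a
scalar coefficient; see also \citet{martellosio2022}. Matrix coefficients are
studied by \citet{yanglee2017} and by \citet{nishii2026}, whose Proposition~2
assumes independence of $\bI$, $\bW$, $\bW^\T$ and $\bW^\T\bW$ and thus
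excludes symmetric networks.

In this paper, we standardize the noise and the lagged observation
\emph{jointly}. The data then enter the quasi-likelihood through one matrix
$\bM_T$, which converges to the identity. The error in replacing $\bM_T$ by the
identity is a relative error, so it can be absorbed into the criterion for all
parameter values at once. This takes two lines and requires no preliminary
estimator or profiling. Of the original proof we retain only the comparison of
precision matrices, which we carry out in full.

That comparison also reveals that the original theorem is false as stated. For
a symmetric network, two distinct parameters can satisfy all its assumptions
and generate the same process. We therefore keep the original assumptions,
determine the exact set of population maximizers, and prove convergence to that
set. It is a single point for every nonsymmetric network, and for almost every
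contemporaneous coefficient when the network is symmetric.

Sections~\ref{sec:model} and~\ref{sec:mle} recall the model and the estimator.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
concludes. The proofs are in the appendix, where Section~\ref{app:main} contains
the whole proof of the main theorem.

\medskip\noindent
{\bf Notations:} We write $\|\bM\|_F$ and $\|\bM\|_2$ for the Frobenius and
spectral norms, $|\bM|$ for the determinant, and $\rho(\bM)$ for the spectral
radius. The symbols $\otimes$, $\tvec$, $\bI_n$ and $\one_n$ stand for the
Kronecker product, column stacking, the identity matrix and the vector of ones.
Transposition never includes complex conjugation, and $\dist$ is Euclidean
distance.

\section{The SIGMAR model}\label{sec:model}

Let $\bX_t\in\R^{k\times n}$ hold $k$ variables for $n$ countries, and put
$\bx_t=\tvec(\bX_t)$ and $p=kn$. The dimensions are fixed throughout. Given a
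network matrix $\bW\in\R^{n\times n}$, the model is
\begin{equation}\label{eq:model}
\bG_0\bx_t=\bPhi_0\bx_{t-1}+\be_t,\qquad
\bG_0=\bI_p-\bW\otimes\bC_0,\qquad
\bPhi_0=\bB_0\otimes\bA_0+\bS_0,
\end{equation}
where $\bA_0,\bC_0\in\R^{k\times k}$, $\bB_0\in\R^{n\times n}$ and
$\bS_0\in\R^{p\times p}$ are unknown and $\be_t$ is noise. The matrix $\bS_0$
is meant to be sparse, but this plays no role in the theorem. With
$\bPi_0=\bG_0^{-1}\bPhi_0$, the reduced form is
\begin{equation}\label{eq:reduced}
\bx_t=\bPi_0\bx_{t-1}+\bG_0^{-1}\be_t .
\end{equation}
The observations $\bx_0,\dots,\bx_T$ come from the stationary solution
$\bx_t=\sum_{j\ge0}\bPi_0^j\bG_0^{-1}\be_{t-j}$. Under the assumptions below,
this series converges almost surely and in mean square. Other initial
conditions are covered in Remark~\ref{rem:initial}.

\section{Quasi-maximum likelihood estimation}\label{sec:mle}

For $\btheta=(\bC,\bPhi,\sigma^2)$, put $\bG=\bI_p-\bW\otimes\bC$. The Gaussian
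log-quasi-likelihood is
\begin{equation}\label{eq:lik}
\ln\calL_T(\btheta)=-\frac{pT}{2}\ln(2\pi\sigma^2)+T\ln|\bG|
-\frac1{2\sigma^2}\sum_{t=1}^T\|\bG\bx_t-\bPhi\bx_{t-1}\|_2^2 .
\end{equation}
The QMLE $\hbtheta_T$ is any measurable choice of maximizer of \eqref{eq:lik}
over
\[
\bTheta=\mathcal C\times\mathcal P\times(0,\infty).
\]
Here $\mathcal C$ is the set in Assumption~\ref{as:space} below, and
$\mathcal P$ is any closed set of $p\times p$ matrices that contains $\bPhi_0$.
This covers both choices made by \citet{wu2025}. Their theory uses the compact
set $\{\bB\otimes\bA+\bS:\bA\in\mathcal A,\bB\in\mathcal B,\bS\in\mathcal S\}$,
while their computation leaves $\bPhi$ unrestricted. The true parameter is
$\btheta_0=(\bC_0,\bPhi_0,\sigma_0^2)$.

\section{Theoretical analysis}\label{sec:theory}

We work under the three assumptions of \citet{wu2025}.

\begin{assumption}\label{as:W}
The matrix $\bW$ is known and nonrandom, its diagonal is zero, and
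$\bW\ne-\bW^\T$. At least two diagonal entries of $\bW^\T\bW$ differ.
\end{assumption}

The last condition separates the noise level from the network effect. Symmetric
matrices $\bW$ are allowed.

\begin{assumption}\label{as:space}
The matrices $\bA_0,\bB_0,\bC_0,\bS_0$ are interior points of compact sets
$\mathcal A,\mathcal B,\mathcal C,\mathcal S$. Throughout these sets, $|\bG|>0$
and $\rho\big(\bG^{-1}(\bB\otimes\bA+\bS)\big)<1$.
\end{assumption}

Our proof needs stability only at the true value, and it does not use the
interior condition.

\begin{assumption}\label{as:noise}
The entries of the vectors $\be_t$ are i.i.d.\ over coordinates and time, with
mean zero, variance $\sigma_0^2>0$, and a finite moment of some order greater
than four.
\end{assumption}

Only two moments will be used. To state the result, write $\bD=\bC-\bC_0$ and
let $\bTheta_0$ be the set of $\btheta\in\bTheta$ such that
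\begin{equation}\label{eq:Theta0}
\sigma^2=\sigma_0^2,\qquad
\bC^\T\bC=\bC_0^\T\bC_0,\qquad
\bW\otimes\bD+\bW^\T\otimes\bD^\T=\zero,\qquad
\bPhi=\bG\bPi_0 .
\end{equation}
This set always contains $\btheta_0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:W}--\ref{as:noise} hold.
\begin{enumerate}
\item[(i)] For every $T\ge1$, the set of maximizers of $\E\ln\calL_T$ over
$\bTheta$ is $\bTheta_0$.
\item[(ii)] Almost surely, $\hbtheta_T$ exists for all large $T$, and
$\dist(\hbtheta_T,\bTheta_0)\to0$.
\item[(iii)] If $\bW\ne\bW^\T$, then $\bTheta_0=\{\btheta_0\}$. Thus
$\btheta_0$ is the unique maximizer, and $\hbtheta_T\to\btheta_0$ almost surely
and in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{wu2025} asserts, under
Assumptions~\ref{as:W}--\ref{as:noise} alone, that $\btheta_0$ is the unique
maximizer and that $\hbtheta_T\to\btheta_0$ in probability. By (i), the first
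assertion holds exactly when $\bTheta_0=\{\btheta_0\}$, and (ii) then gives the
second. Hence Theorem~\ref{thm:main} contains every true instance of the
original statement, whether or not $\bW$ is symmetric.
\end{remark}

Part (iii) is the relevant case for row-normalized trade networks, which are
typically nonsymmetric. The next two propositions describe the symmetric case,
and neither is used in proving Theorem~\ref{thm:main}. Call $\bC_0$
\emph{rotational} if $\bC_0^\T$ has a nonreal eigenvalue with an eigenvector
$\bu\in\mathbb C^k$ satisfying $\bu^\T\bu=0$. Geometrically, $\bC_0^\T$ then
acts on some plane as a scaled rotation. This cannot happen if $k=1$ or, more
generally, if all eigenvalues of $\bC_0$ are real.

\begin{proposition}\label{prop:sym}
Let Assumptions~\ref{as:W}--\ref{as:noise} hold with $\bW=\bW^\T$. The two
middle equations in \eqref{eq:Theta0} have a solution $\bC\ne\bC_0$ in
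$\R^{k\times k}$ if and only if $\bC_0$ is rotational. In particular,
$\bTheta_0=\{\btheta_0\}$ unless $\bC_0$ is rotational. The rotational matrices
form a Lebesgue null set.
\end{proposition}

The exception does occur, even if the lag coefficient is an exact, nonzero
Kronecker product.

\begin{proposition}\label{prop:counter}
For $(k,n)=(2,5)$, there are a nonnegative, row-normalized, symmetric $\bW$,
sets $\mathcal A,\mathcal B,\mathcal C,\mathcal S$, and parameters
$\btheta_0\ne\btheta_1$ that both satisfy
Assumptions~\ref{as:W}--\ref{as:noise} with Gaussian noise and give $(\bX_t)$
the same law. Consequently, the maximizer of $\E\ln\calL_T$ is not unique, and
no estimator is consistent at both parameters.
\end{proposition}

The original proof reaches the third equation of \eqref{eq:Theta0} and
concludes that $\bD=\zero$. For symmetric $\bW$, however, that equation says
only that $\bD$ is skew-symmetric.

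\section{Conclusion}\label{sec:conclusion}

Consistency of the QMLE in the SIGMAR model follows from the convergence of one
sample moment matrix, the shape of the function $\lambda-1-\ln\lambda$, and a
$2\times2$ linear system. The same calculation determines when the parameter is
identified. In particular, adding $\bW\ne\bW^\T$ to the assumptions makes the
original statement correct. We have not revisited the asymptotic normality or
the projection step of \citet{wu2025}. Both presuppose consistency, so they
need a qualification for symmetric networks as well.

\appendix
\section{Proofs of the theorem and propositions}

The only result we quote is the ergodic theorem, in the following form
\citep[Chapter~6]{durrett2019}. If $(\be_t)$ is i.i.d., $f$ is measurable and
$y_t=f(\be_t,\be_{t-1},\dots)$ is integrable, then
$T^{-1}\sum_{t=1}^Ty_t\to\E y_1$ almost surely.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

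\begin{proof}
\emph{Step 1: standardization.}
By \eqref{eq:reduced}, the matrix
$\bGamma=\E\bx_t\bx_t^\T\succeq\sigma_0^2(\bG_0^\T\bG_0)^{-1}$ is positive
definite. Put
\[
\bz_t=\begin{pmatrix}\be_t/\sigma_0\\ \bGamma^{-1/2}\bx_{t-1}\end{pmatrix},
\qquad
\bM_T=\frac1T\sum_{t=1}^T\bz_t\bz_t^\T,
\qquad
\ep_T=\|\bM_T-\bI_{2p}\|_2 .
\]
Since $\be_t$ is centered and independent of $\bx_{t-1}$, we have
$\E\bM_T=\bI_{2p}$. By the ergodic theorem, $\ep_T\to0$ almost surely.
Equation \eqref{eq:reduced} gives
$(\bG\bx_t-\bPhi\bx_{t-1})/\sigma=\bK\bz_t$, where
\[
\bK=(\bU,\bV),\qquad
\bU=\frac{\sigma_0}{\sigma}\,\bG\bG_0^{-1},\qquad
\bV=\frac1\sigma(\bG\bPi_0-\bPhi)\bGamma^{1/2}.
\]
At $\btheta_0$, this matrix is $\bK_0=(\bI_p,\zero)$. If
$\lambda_1,\dots,\lambda_p>0$ are the eigenvalues of $\bU^\T\bU$, then
\eqref{eq:lik} yields
\begin{equation}\label{eq:Delta}
\Delta_T(\btheta):=\frac2T\ln\frac{\calL_T(\btheta_0)}{\calL_T(\btheta)}
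=\tr(\bK\bM_T\bK^\T)-\tr(\bK_0\bM_T\bK_0^\T)-\sum_{i=1}^p\ln\lambda_i .
\end{equation}

\emph{Step 2: the inequality.}
Let $h(\lambda)=\lambda-1-\ln\lambda$. This function decreases strictly from
$\infty$ to $0$ on $(0,1]$ and increases strictly to $\infty$ on $[1,\infty)$.
As $\|\bK\|_F^2=\sum_i\lambda_i+\|\bV\|_F^2$, taking expectations in
\eqref{eq:Delta} gives
\begin{equation}\label{eq:pop}
\E\Delta_T(\btheta)=\sum_{i=1}^ph(\lambda_i)+\|\bV\|_F^2 .
\end{equation}
So $\btheta$ maximizes $\E\ln\calL_T$ if and only if $\bU^\T\bU=\bI_p$ and
$\bV=\zero$.

For the sample version, insert
$(1-\ep_T)\bI_{2p}\preceq\bM_T\preceq(1+\ep_T)\bI_{2p}$ into \eqref{eq:Delta}:
\[
\Delta_T(\btheta)\ge
(1-\ep_T)\Big(\sum_{i=1}^p\lambda_i+\|\bV\|_F^2\Big)-(1+\ep_T)p
-\sum_{i=1}^p\ln\lambda_i .
\]
Hence, when $\ep_T<1$, every $\btheta$ with
$\calL_T(\btheta)\ge\calL_T(\btheta_0)$ satisfies
\begin{equation}\label{eq:key}
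\sum_{i=1}^ph\big((1-\ep_T)\lambda_i\big)+(1-\ep_T)\|\bV\|_F^2
\;\le\;p\,\{\ep_T-\ln(1-\ep_T)\}.
\end{equation}
On the compact set $\mathcal C$, the norm $\|\bG\bG_0^{-1}\|_F$ is bounded away
from $0$ and $\infty$. Thus \eqref{eq:key} confines $\sigma^2$ to a compact
subset of $(0,\infty)$ and $\bPhi$ to a bounded set, so the continuous function
$\calL_T$ attains its maximum on $\bTheta$. The right side of \eqref{eq:key}
tends to zero, and every term on the left is nonnegative. Therefore, almost
surely, along $\btheta=\hbtheta_T$,
\begin{equation}\label{eq:UV}
\bU^\T\bU\to\bI_p,\qquad \bV\to\zero .
\end{equation}

\emph{Step 3: reading off the parameters.}
Take any sequence in $\bTheta$ that satisfies \eqref{eq:UV}. Then
\begin{equation}\label{eq:Omega}
\bOmega:=\frac{\bG_0^\T\bU^\T\bU\bG_0}{\sigma_0^2}
=\frac{\bG^\T\bG}{\sigma^2}
=\frac{\bI_p-\bW\otimes\bC-\bW^\T\otimes\bC^\T+\bW^\T\bW\otimes\bC^\T\bC}
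{\sigma^2}
\end{equation}
converges to its value at $\btheta_0$. Since $\bW$ has zero diagonal, the $j$th
diagonal $k\times k$ block of $\bOmega$ is
\[
\sigma^{-2}\bI_k+(\bW^\T\bW)_{jj}\,\sigma^{-2}\bC^\T\bC .
\]
Two of the numbers $(\bW^\T\bW)_{jj}$ differ, so $\sigma^{-2}\bI_k$ and
$\sigma^{-2}\bC^\T\bC$ are fixed linear combinations of two such blocks. Hence
$\sigma^2\to\sigma_0^2$ and $\bC^\T\bC\to\bC_0^\T\bC_0$. By \eqref{eq:Omega}
and \eqref{eq:UV}, it follows that
\[
\bW\otimes\bD+\bW^\T\otimes\bD^\T\to\zero,\qquad
\bG\bPi_0-\bPhi=\sigma\bV\bGamma^{-1/2}\to\zero .
\]
The sequence is therefore bounded, and its limit points satisfy
\eqref{eq:Theta0}. They lie in $\bTheta$ because $\mathcal C$ and $\mathcal P$
are closed. So its distance to $\bTheta_0$ tends to zero, which proves (ii).

For a constant sequence, the same argument shows that $\bU^\T\bU=\bI_p$ and
$\bV=\zero$ imply \eqref{eq:Theta0}. The converse follows by substituting
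\eqref{eq:Theta0} into \eqref{eq:Omega} and into the definition of $\bV$. With
\eqref{eq:pop}, this proves (i).

Finally, let $\bW\ne\bW^\T$. Then $\bW$ and $\bW^\T$ have equal norms and
$\bW\ne\pm\bW^\T$, so they are linearly independent. The third equation of
\eqref{eq:Theta0} says that $D_{ab}\bW+D_{ba}\bW^\T=\zero$ for all $a,b$. Hence
$\bD=\zero$ and $\bPhi=\bG_0\bPi_0=\bPhi_0$, which proves (iii).
\end{proof}

\begin{remark}\label{rem:initial}
A stationary start is not essential. Any other solution of \eqref{eq:reduced}
differs from the stationary one by a term that tends to zero geometrically. By
the Cauchy--Schwarz inequality we still have $\ep_T\to0$, so (ii) is unchanged.
If $\bx_0$ is square integrable and independent of $(\be_t)_{t\ge1}$, then (i)
holds for $T\ge2$ by the same proof, with $\bGamma$ replaced by the positive
definite matrix $T^{-1}\sum_{t=1}^T\E\bx_{t-1}\bx_{t-1}^\T$.
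\end{remark}

\subsection{Proof of Proposition \ref{prop:sym}}

In this section and the next,
$\bJ=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

\begin{proof}
Since $\bW=\bW^\T\ne\zero$, the two equations are equivalent to
\begin{equation}\label{eq:riccati}
\bD^\T=-\bD,\qquad \bC_0^\T\bD-\bD\bC_0=\bD^2 .
\end{equation}
Suppose that $\bD\ne\zero$ solves \eqref{eq:riccati}. Then
$\bC_0^\T\bD=\bD(\bC_0+\bD)$, so the range of $\bD$ is invariant under
$\bC_0^\T$. Hence $\bC_0^\T\bu=\mu\bu$ for some $\mu\in\mathbb C$ and some
$\bu=\bD\bv\ne\zero$ with $\bv\in\mathbb C^k$. If $\mu$ is real, we choose
$\bu$ and $\bv$ real. Skew-symmetry gives $\bv^\T\bu=0$, and therefore
\[
-\bu^\T\bu=\bv^\T\bD^2\bv=\bv^\T\bC_0^\T\bu+\bu^\T\bC_0\bv
=2\mu\,\bv^\T\bu=0 .
\]
Thus $\bu$ is not real, so $\mu$ is not real, and $\bC_0$ is rotational.

Conversely, let $\bC_0^\T\bu=(\alpha+\mathrm i\beta)\bu$ with $\beta\ne0$,
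$\bu\ne\zero$ and $\bu^\T\bu=0$. The real and imaginary parts of $\bu$ are
orthogonal and have equal length. After scaling, they are the orthonormal
columns of a matrix $\bP\in\R^{k\times2}$, and $\bC_0^\T\bP=\bP\bN$ with
$\bN=\alpha\bI_2+\beta\bJ$. The matrix $\bD=2\beta\bP\bJ\bP^\T$ is nonzero and
skew-symmetric, and it solves \eqref{eq:riccati} because
\[
\bC_0^\T\bD-\bD\bC_0=2\beta\bP(\bN\bJ-\bJ\bN^\T)\bP^\T
=-4\beta^2\bP\bP^\T=\bD^2 .
\]

For the last claim, let $k\ge2$. A rotational $\bC_0$ is a smooth function of
the oriented plane spanned by $\bP$, the pair $(\alpha,\beta)$, and the
restriction of $\bC_0^\T$ to the orthogonal complement of that plane. These
data form a manifold of dimension $2(k-2)+2+k(k-2)=k^2-2$, whose image in
$\R^{k\times k}$ is a null set.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
Take the network that consists of one edge and one triangle,
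\[
\bW=\diag\Big(\one_2\one_2^\T-\bI_2,\ \tfrac12(\one_3\one_3^\T-\bI_3)\Big).
\]
The diagonal of $\bW^\T\bW$ is $(1,1,\frac12,\frac12,\frac12)$, so
Assumption~\ref{as:W} holds. Let
$\mathcal A,\mathcal B,\mathcal C,\mathcal S$ be the closed spectral-norm balls
about zero with radii $1,\frac15,\frac12,\frac15$. As $\|\bW\|_2=1$, we have
$\|\bW\otimes\bC\|_2\le\frac12$ on $\mathcal C$. Hence $|\bG|>0$ and
$\|\bG^{-1}(\bB\otimes\bA+\bS)\|_2\le\frac45$ throughout these sets.

Put $c=\sqrt{8/17}$ and $\bB_*=\one_5\one_5^\T/50$. For $i=0,1$, define
$\btheta_i$ by
\[
\bC_i=(-1)^i\bJ/4,\qquad \bA_i=c(\bI_2-\bC_i),\qquad
\bB_i=\bB_*,\qquad \bS_i=\zero,\qquad \sigma_i^2=1 .
\]
All these matrices are interior points, so Assumption~\ref{as:space} holds for
both parameters. The normalization $\|\bA_i\|_F=1$ of \citet{wu2025} also
holds. Let $\bG_i=\bI_{10}-\bW\otimes\bC_i$. Since $\bW\bB_*=\bB_*$, $\bW$ is
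symmetric and $\bC_i$ is skew-symmetric,
\[
\bB_i\otimes\bA_i=\bG_i\,(c\bB_*\otimes\bI_2),\qquad
\bG_i^\T\bG_i=\bI_{10}+\tfrac1{16}\bW^2\otimes\bI_2 .
\]
The two reduced forms \eqref{eq:reduced} therefore have the same coefficient
$c\bB_*\otimes\bI_2$ and the same innovation covariance
$(\bG_i^\T\bG_i)^{-1}$. With standard normal noise, they define the same
stationary process. Moreover $\btheta_1\in\bTheta_0$, so $\btheta_1$ is a
second maximizer by Theorem~\ref{thm:main}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amemiya(1985)]{amemiya1985}
Amemiya, T. (1985). \emph{Advanced Econometrics}. Harvard University Press.

\bibitem[Chen et~al.(2021)]{chen2021}
Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued
time series. \emph{Journal of Econometrics} \textbf{222} 539--560.

\bibitem[Durrett(2019)]{durrett2019}
Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th ed. Cambridge
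University Press.

\bibitem[Gill(1976)]{gill1976}
Gill, R. D. (1976). Consistency of maximum likelihood estimators of the factor
analysis model, when the observations are not multivariate normally
distributed. Report SW 48/76, Mathematisch Centrum, Amsterdam.

\bibitem[Hecq et~al.(2026)]{hecq2026}
Hecq, A., Ricardo, I. and Wilms, I. (2026). Impulse response inference for
matrix autoregressions. arXiv:2610.05405.

\bibitem[James and Stein(1961)]{james1961}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In
\emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics
and Probability} \textbf{1} 361--379.

\bibitem[Kano(1986)]{kano1986}
Kano, Y. (1986). Conditions on consistency of estimators in covariance
structure model. \emph{Journal of the Japan Statistical Society} \textbf{16}
75--80.

\bibitem[Lee(2004)]{lee2004}
Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood
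estimators for spatial autoregressive models. \emph{Econometrica} \textbf{72}
1899--1925.

\bibitem[Lee and Yu(2016)]{leeyu2016}
Lee, L.-F. and Yu, J. (2016). Identification of spatial Durbin panel models.
\emph{Journal of Applied Econometrics} \textbf{31} 133--162.

\bibitem[Martellosio(2022)]{martellosio2022}
Martellosio, F. (2022). Non-identifiability in network autoregressions.
arXiv:2011.11084.

\bibitem[Nishii et~al.(2026)]{nishii2026}
Nishii, R., Ohta, S. and Tanaka, S. (2026). Multivariate spatio-temporal
regression with penalized model selection and an empirical application.
arXiv:2608.19664.

\bibitem[Wu et~al.(2025)]{wu2025}
Wu, S., Yang, D., Xu, Y. and Feng, L. (2025). Sparsity-induced global matrix
autoregressive model with auxiliary network data. arXiv:2503.08579.

\bibitem[Yang and Lee(2017)]{yanglee2017}
Yang, K. and Lee, L.-F. (2017). Identification and QML estimation of
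multivariate and simultaneous equations spatial autoregressive models.
\emph{Journal of Econometrics} \textbf{196} 196--214.

\bibitem[Yu et~al.(2008)]{yu2008}
Yu, J., de Jong, R. and Lee, L.-F. (2008). Quasi-maximum likelihood estimators
for spatial dynamic panel data with fixed effects when both $n$ and $T$ are
large. \emph{Journal of Econometrics} \textbf{146} 118--134.

\end{thebibliography}
\end{document}
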